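\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\f}{\varphi}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title{On the critical load for the rate of convergence of a multiprocessor heterogeneous system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Markovian queue with constant intensities, $c$ processors of arbitrary speeds and the fastest-server-first rule. Its decay parameter equals that of one pooled processor exactly when the load is at least a critical value $\rho^*$. For two processors we compute $\rho^*$, which is always below $4/9$. For any $c$ and any speeds we find $1-\rho^*$ up to absolute constant factors. The supremum of $\rho^*$ over the speeds is $1-(1+o(1))\ln^2c/(2c)$ as $c\to\infty$.
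\end{abstract}

\section{Introduction}

This paper deals with a Markovian queue served by processors of different speeds under the fastest-server-first (FSF) rule. The transient behaviour of the two-processor model was studied in \cite{Dh,AA}, and its rate of convergence was bounded by Zeifman, Satin, Kiseleva, Panfilova and Korolev \cite{Z18}. In all three examples of \cite{Z18} the bound for the averaged intensities is essentially
$$\beta=(\sqrt\mu-\sqrt\la)^2,$$
where $\la$ is the arrival rate and $\mu$ is the total speed. This is the decay parameter of a single processor of speed $\mu$, and it carries no trace of the individual speeds. We ask: {\it how large must the load $\rho=\la/\mu$ be for the system to converge at the rate $\beta$, however the total speed is divided among the processors?}

For $c$ identical processors the situation is well understood. Van Doorn \cite{vD} proved that the decay parameter equals $\beta$ if and only if $\rho\ge\rho^*$, for a certain critical load $\rho^*$. Zeifman \cite{Z91} showed that $\rho^*\le(1-1/c)^2$. Gamarnik and Goldberg \cite{GG} proved that $\sqrt c\,(1-\rho^*)\to1.857\ldots$; see also \cite{LK} for the diffusion limit and \cite{NVM} for recent finite-time bounds. All these works concern one-dimensional reversible processes. The heterogeneous system is not reversible, and it has $2^c$ states with an empty queue.

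We obtain the following results for constant intensities and the FSF rule. A critical load exists for all speeds (Theorem~\ref{t1}). For two processors it is found from a quadratic equation, and the answer to our question is $\rho\ge4/9$ (Theorem~\ref{t2}). For any number of processors
$$B/2\le1-\rho^*\le20B,$$
where $B$ is the loss probability of the same processors at load $1$ without a waiting room. Moreover, $B$ is given up to absolute constants by an explicit function of the speeds (Theorem~\ref{t3}). Finally, as $c\to\infty$,
$$\sup_{\rm speeds}\rho^*=1-(1+o(1))\frac{\ln^2c}{2c},\qquad
\inf_{\rm speeds}B=(1+o(1))\frac{\ln^2c}{c},$$
and we find the smallest decay parameter at loads of this order (Theorem~\ref{t4}). Thus the square-root law for identical processors is not universal, and the constant $1/2$ above is sharp.

The minimization of the loss probability for a given total speed is an old problem, see \cite{TN,NE,HSY}. Geometrically decreasing speeds, which turn out to be asymptotically extremal here, were considered by Hassin and Ravner \cite{HR} for the mean delay in a system with infinitely many servers. To our knowledge, the asymptotics of the minimal loss probability is also new.

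\section{Description of the model}

There are $c\ge2$ processors, and the system works as follows:

\smallskip
\noindent(i) jobs arrive in a Poisson flow of intensity $\la$, and processor $k$ has exponential service times with intensity $\mu_k>0$;

\smallskip
\noindent(ii) an arriving job takes the idle processor with the least index and stays there until it is completed. If all processors are busy, it joins a common unbounded queue.

\smallskip
Put $M_k=\mu_1+\dots+\mu_k$, $\mu=M_c$ and $m_k=\mu_k/\mu$. We call $(m_1,\dots,m_c)$ the {\it profile}. It is an {\it FSF profile} if $m_1\ge\dots\ge m_c$. This ordering is assumed only where stated.

A state is a pair $(I,j)$, where $I$ is the set of idle processors and $j$ is the number of waiting jobs, so that $j=0$ if $I\ne\emptyset$. For the queue we always assume $\rho<1$. Then there is a stationary distribution $\pi$, and $\pi(\emptyset,j)=\pi(\emptyset,0)\rho^j$. Let ${\bf p}(t)$ be the distribution at time $t$. The {\it decay parameter} $\gamma$ is the supremum of those $x\ge0$ for which
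$$\|{\bf p}(t)-\pi\|_1=O(e^{-xt})$$
for every initial state.

Denote by $L_k$, $0\le k\le c$, the loss system formed by the first $k$ processors with no waiting room. It makes sense at any load. The lost jobs form a renewal process. Let $T_k$ be the time between two losses, and put
$$\f_k(s)=\E e^{-sT_k},\qquad a_k=1/\E T_k,\qquad w_k=M_k-\la+a_k.$$
Here $a_k$ is the intensity of losses and $w_k$ is the stationary mean of the total speed of the idle processors. For a fixed profile, let $B(\rho)=a_c/\la$ be the loss probability of $L_c$, and let $B=B(1)$.

We have $\f_0(s)=\la/(\la+s)$. Conditioning on whether processor $k$ finishes its job before the next loss from $L_{k-1}$ gives the classical recursion of Palm (see \cite{Ta,HR}):
\begin{equation}\label{palm}
\f_k(s)=\f_{k-1}(s+\mu_k)+\bigl(\f_{k-1}(s)-\f_{k-1}(s+\mu_k)\bigr)\f_k(s).
\end{equation}

We use the Pringsheim--Landau theorem in the following form. If the Laplace transform of a nonnegative function is rational, then the integral converges exactly to the right of its largest real pole. If a power series with nonnegative coefficients is rational, then its radius of convergence is its least positive pole.

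Let $-\theta_k<0$ be the largest real pole of $\f_k$. Then $\theta_k$ is the exponential decay rate of the tail of $T_k$, so $\theta_k\le\theta_{k-1}$, and $\f_k$ decreases from $\infty$ to $0$ on $(-\theta_k,\infty)$. The rational function
$$R_k(s)=\frac{s}{1-\f_k(s)}$$
is finite and positive on $(-\theta_k,\infty)$, with $R_k(0)=a_k$ and $R_k(-\theta_k)=0$. In terms of it, (\ref{palm}) reads
\begin{equation}\label{rec}
R_k(s)=s+R_{k-1}(s)\,\f_{k-1}(s+\mu_k).
\end{equation}

\section{The decay parameter and the critical load}

In \cite{Z18} a triangular transformation makes the matrix of the reduced Kolmogorov system essentially nonnegative. For general $c$ we use instead the standard coupling that follows one extra job.

Give processor $k$ a Poisson clock of intensity $\mu_k$, whose rings complete its current job, if there is one. Run two copies of the system with the same arrivals and clocks, the upper copy having one extra job. The pair is a Markov chain $Z_t$, killed at the time $\zeta$ when the copies merge. It has two kinds of states.

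\smallskip
\noindent(i) The state $j\ge0$: the copies are in $(\emptyset,j)$ and $(\emptyset,j+1)$. An arrival leads to $j+1$. A ring of clock $k$ leads to $j-1$ if $j\ge1$, and to $[\{k\},k]$ if $j=0$.

\smallskip
\noindent(ii) The state $[I,i]$, $i\in I$: the idle sets are $I$ and $I\setminus\{i\}$, and no job waits. A ring of clock $i$ kills the chain, and a ring of clock $k\ne i$ leads to $[I\cup\{k\},i]$. An arrival leads to $0$ if $I=\{i\}$. Otherwise it removes the least element of $I$, and if this element is $i$, the least remaining element takes the role of $i$.

\smallskip
The chain is irreducible, and $\zeta<\infty$ almost surely because $\rho<1$. Let $\tau$ be the hitting time of $0$, and put
$$F_c(x)=\sum_{i=1}^c\mu_i\,\E_{[\{i\},i]}\bigl(e^{x\tau};\ \tau<\zeta\bigr)\in(0,\infty].$$
Define $F_k$ in the same way for the first $k$ processors, with $F_0=0$.

\begin{lemma}\label{l1}
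For $s\ge-\theta_k$ we have
\begin{equation}\label{RF}
R_k(s)=\la+s-F_k(-s).
\end{equation}
In particular, $R_k$ is increasing and concave on $[-\theta_k,\infty)$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Let $P(t)$ be the probability that $L_k$ is full at time $t$ if it starts full. Let $P_i(t)$ be the same probability if initially only processor $i$ is idle. The backward equation gives $-P'=\sum_i\mu_i(P-P_i)$.

Two coupled loss systems move as $Z$ until $\min(\tau,\zeta)$ and then merge. Hence $\la(P-P_i)$ is the density of $\tau$ on the event $\{\tau<\zeta\}$, for $Z_0=[\{i\},i]$. Also, $\la P$ is the renewal density of the losses. Therefore, for $s>0$,
$$F_k(-s)=-\la\int_0^\infty e^{-st}P'(t)\,dt=\la-\frac{s\f_k(s)}{1-\f_k(s)}=\la+s-R_k(s).$$
The right side has no poles on $[-\theta_k,\infty)$, so the identity extends there.
\end{proof}

By (\ref{rec}) and (\ref{RF}),
\begin{equation}\label{F}
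F_c(x)=\la-R_{c-1}(-x)\,\f_{c-1}(\mu_c-x)
\end{equation}
up to the least positive pole of the right side, and $F_c=\infty$ from that point on. Put
$$\Phi(x)=\tfrac12\Bigl(\la+\mu-x+\sqrt{(\la+\mu-x)^2-4\la\mu}\Bigr),\qquad0\le x\le\beta.$$
This function decreases from $\mu$ to $\sqrt{\la\mu}$.

\begin{lemma}\label{l2}
If $F_c(\beta)\le\sqrt{\la\mu}$, then $\gamma=\beta$. Otherwise $\gamma$ is the unique root of $F_c(x)=\Phi(x)$ in $(0,\beta)$. In both cases
\begin{equation}\label{sand}
\min(\beta,\theta_{c-1})\le\gamma\le\min(\beta,\mu_c+\theta_{c-1}).
\end{equation}
\end{lemma}

\begin{proof}
The passage time of $Z$ from $j+1$ to $j$ is an $M/M/1$ busy period. Its moment generating function is $\mu/\Phi(x)\le\rho^{-1/2}$ for $0\le x\le\beta$, and is infinite for $x>\beta$. Put
$$G(x)=\int_0^\infty e^{xt}\,\PP_0(Z_t=0)\,dt.$$
Splitting the path at its returns to $0$, we see that $G(x)=\infty$ for $x>\beta$, and
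$$G(x)=\frac1{\la+\mu-x}\sum_{n\ge0}\Bigl(\frac{\la\mu/\Phi(x)+F_c(x)}{\la+\mu-x}\Bigr)^n,\qquad 0\le x\le\beta.$$
Since $\Phi+\la\mu/\Phi=\la+\mu-x$, this is finite exactly when $F_c(x)<\Phi(x)$.

The number $\PP_0(Z_t=0)$ is the difference between the probabilities of a nonempty queue in the two copies. Hence $G(x)<\infty$ for $x<\gamma$.

Conversely, let $x>0$ and $G(x)<\infty$. By irreducibility, the corresponding integral is finite for every pair of states of $Z$. Killing occurs from finitely many states, so $\E e^{x\zeta}<\infty$ for every initial state. Moreover, $\E_je^{x\zeta}\le\rho^{-j/2}\E_0e^{x\zeta}$. Join $(I,j)$ to $(\emptyset,0)$ by adding or removing one job at a time. The coupling inequality shows that the distributions at time $t$ from these two states differ in $l_1$ by at most $C\rho^{-j/2}e^{-xt}$. This bound is summable against $\pi$, so $\gamma\ge x$.

Thus $\gamma=\sup\{x:G(x)<\infty\}$. The function $F_c$ is nondecreasing and continuous as a map into $(0,\infty]$, and $F_c(0)<\la<\Phi(0)$. The first two assertions follow.

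On $[0,\theta_{c-1}]$ the right side of (\ref{F}) has no poles and is at most $\la<\sqrt{\la\mu}$. This gives the lower bound in (\ref{sand}). For the upper bound, start $Z$ from $[\{c\},c]$. With probability at least $e^{-\mu_ct}\PP(T_{c-1}>t)$, processor $c$ is busy in the upper copy and idle in the lower one at time $t$. The opposite never happens. Hence $\gamma\le\mu_c+\theta_{c-1}$.
\end{proof}

\begin{theorem}\label{t1}
For every profile there is a number $\rho^*$ with $0<\rho^*\le\bigl(\frac c{c+1}\bigr)^2$ such that $\gamma=\beta$ for $\rho^*\le\rho<1$ and $\gamma<\beta$ for $0<\rho<\rho^*$.
\end{theorem}

\begin{proof}
Put $A(\rho)=F_c(\beta)/\sqrt{\la\mu}$, so that $\gamma=\beta$ if and only if $A(\rho)\le1$. Expand $A$ over the sequences of arrivals and rings that lead from $[\{i\},i]$ to the first visit to $0$. Since $\la+\mu-\beta=2\sqrt{\la\mu}$, an arrival has weight $\sqrt\rho/2$ and a ring of clock $k$ has weight $m_k/(2\sqrt\rho)$. The initial factor is $m_i/\sqrt\rho$. In the lower copy the number of arrivals exceeds the number of completed jobs by one. Thus only the rings at its idle processors contribute a power of $\rho$, and
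\begin{equation}\label{series}
A(\rho)=\sum_{l\ge0}A_l\,\rho^{-l/2},
\end{equation}
where the $A_l\ge0$ depend only on the profile. Two rings of a clock $k\ne i$ followed by two arrivals show that $A_1>0$. So $A$ is nonincreasing, is right-continuous by monotone convergence, and tends to $\infty$ as $\rho\to0$.

It remains to prove that $\gamma=\beta$ when $\sqrt\rho\ge c/(c+1)$. In this case $h(i)=(i+1)\rho^{i/2}$ is nondecreasing on $\{-1,0,\dots,c\}$. Let $N_t$ be the number of idle processors in $L_{c-1}$, started full, and put $N_t=-1$ from the first loss on. When $N_t=i\ge0$, the drift of $h(N_t)$ is at most
$$\mu\bigl(h(i+1)-h(i)\bigr)+\la\bigl(h(i-1)-h(i)\bigr)=-\beta h(i).$$
Hence $\PP(T_{c-1}>t)\le\E h(N_t)\le e^{-\beta t}$. So $\theta_{c-1}\ge\beta$, and (\ref{sand}) applies.
\end{proof}

\section{The case $c=2$}

This is the model of \cite{Z18} with constant intensities.

\begin{theorem}\label{t2}
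Let $c=2$ and $m_1\ge m_2$. Then $\sqrt{\rho^*}$ is the larger root of
$$q(r)=(4-m_1-2m_1m_2)r^2-(2-m_1m_2)r+m_1m_2.$$
We have $1/9\le\rho^*<4/9$, and $\rho^*\to4/9$ as $m_2\to0$. Thus $\gamma=\beta$ for all FSF profiles if and only if $\rho\ge4/9$.
\end{theorem}

\begin{proof}
Take $\mu=1$ and $\la=r^2$. From (\ref{palm}) and (\ref{rec}),
$$R_1(-\beta)=2r-1-\frac{m_1r^2}{2r-m_2},\qquad
\f_1(m_2-\beta)=\frac{r(2r-m_1)}{(4-m_1)r-2m_1}.$$
For $2/3<r<1$ the number $A(r^2)$ is finite by Theorem~\ref{t1}, and (\ref{F}) gives
$$1-A(r^2)=\frac{q(r)}{(2r-m_2)\bigl((4-m_1)r-2m_1\bigr)}.$$
Put $r_0=2m_1/(4-m_1)\in[2/7,2/3)$. The denominator is positive for $r>r_0$. By (\ref{series}) and the Pringsheim--Landau theorem, the identity holds for all $r_0<r<1$. Next,
$$q(r_0)=m_2(1-4r_0)(2r_0-m_1)<0,\qquad q(2/3)=m_2(4+7m_1)/9>0.$$
Hence $1-A$ changes sign at the larger root of $q$, and this root is below $2/3$. It is at least $1/3$ because $9q(1/3)=-(2m_1-1)(5m_1-2)\le0$. Finally, $q(r)\to3r^2-2r$ as $m_2\to0$.
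\end{proof}

\section{Bounds on the rate of convergence}

Choose the unit of time so that $\la=1$. The next three lemmas concern the loss systems only, and hold for all positive speeds. Our main tool is the function
$$W_k(s)=R_k(s)+M_k-\frac1{\f_k(s)},\qquad s>-\theta_k.$$
It satisfies $W_0\equiv0$ and $W_k(0)=w_k$. Let $s_k(z)$, $z>0$, be the inverse function of $\f_k$, and put
$$\Delta_k(s)=\ln\frac{\f_{k-1}(s)}{\f_{k-1}(s+\mu_k)}.$$
The function $-\ln\f_{k-1}$ is concave, vanishes at $0$ and has derivative $1/a_{k-1}$ there. Hence
\begin{equation}\label{Delta}
\Delta_k(s)\le\frac{\mu_k}{a_{k-1}}\quad(s\ge0),\qquad
\Delta_k(s)\le\frac{\mu_k|\ln\f_{k-1}(s)|}{s}\quad(s>0).
\end{equation}

\begin{lemma}\label{l3}
The quantity $W_k(s_k(z))$ is nondecreasing both in $k$ and in $z$. In particular, $W_k(s)$ is nonnegative and nonincreasing in $s$, and $w_k$ is nondecreasing in $k$. Moreover, for $k\ge1$ and $s\ge0$,
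\begin{equation}\label{up}
W_k(s)\le W_{k-1}(s)+2\bigl(\cosh\Delta_k(s)-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $\f=\f_{k-1}$ and $T=T_{k-1}$. We let the speed $y$ of processor $k$ grow from $0$ to $\mu_k$. Define $s=s(y,z)>-\theta_{k-1}$ by
$$\frac{\f(s+y)}z+\f(s)-\f(s+y)=1.$$
The left side equals $\E\,e^{-sT}(e^{-yT}/z+1-e^{-yT})$. It decreases from $\infty$ to $0$ in $s$, with a negative derivative, and it decreases in $z$. So $s(y,z)$ is well defined, smooth and decreasing in $z$. Clearly $s(0,z)=s_{k-1}(z)$, and $s(\mu_k,z)=s_k(z)$ by (\ref{palm}). Implicit differentiation gives
$$\frac{\partial s}{\partial y}=-\frac{1-z}{1+z(\chi-1)},\qquad\chi=\frac{\f'(s)}{\f'(s+y)}\ge1.$$
For $z\ne1$ we have $W_k(s_k(z))=s_k(z)/(1-z)+M_k-1/z$. Consequently,
$$W_k(s_k(z))-W_{k-1}(s_{k-1}(z))=\int_0^{\mu_k}\frac{z(\chi-1)}{1+z(\chi-1)}\,dy.$$
The function $-\f'(s)=\E\,Te^{-sT}$ is log-convex, so $\chi$ is nonincreasing in $s$ and hence nondecreasing in $z$. Thus the integral is nonnegative and nondecreasing in $z$. Summing over $k$, and using continuity at $z=1$, we obtain the monotonicity assertions.

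Now fix $s\ge0$ and put $v=\f(s+\mu_k)\in(0,1)$. By (\ref{rec}) and (\ref{palm}),
$$R_k(s)+\mu_k=vR_{k-1}(s)+(1-v)R_{k-1}(s+\mu_k),\qquad
\frac1{\f_k(s)}=1+\frac{1-\f(s)}v.$$
Substitution in the definition of $W_k$ gives the identity
$$W_k(s)=vW_{k-1}(s)+(1-v)W_{k-1}(s+\mu_k)+\frac{\f(s)}v+\frac v{\f(s)}-2.$$
Since $W_{k-1}$ is nonincreasing, (\ref{up}) follows.
\end{proof}

Put $\kappa_k=(1+\sqrt{w_k/a_k})^{-2}$ and $\eta_k=1-a_k/a_{k-1}$.

\begin{lemma}\label{l4}
For $k\ge0$ and $s\ge0$,
\begin{equation}\label{slope}
R_k(s)-a_k\ge\kappa_k\bigl(1-\f_k(s)\bigr).
\end{equation}
For $k\ge1$,
\begin{equation}\label{low}
w_k-w_{k-1}=\mu_k-\eta_ka_{k-1}\ge\kappa_{k-1}\eta_k^2.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$, (\ref{slope}) says that $s\ge s/(1+s)$. Let $k\ge1$, so that $w_k>0$, and omit the index. Put $u(s)=1/\f(s)-1\ge1-\f(s)$. The inequality $W\ge0$ means that $R-a\ge u-w$. Choose $\bar s>0$ so that $u(\bar s)$ equals $\bar u=w+\sqrt{aw}$.

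For $s\ge\bar s$ we have $R-a\ge(1-w/\bar u)u=\sqrt\kappa\,u$, which implies (\ref{slope}). For $0<s\le\bar s$ we use concavity and the inequalities $\bar s\le\bar uR(\bar s)$ and $R(\bar s)\ge a+\sqrt{aw}$:
$$\frac{R(s)-a}s\ge\frac{R(\bar s)-a}{\bar s}\ge\frac1{\bar u}\Bigl(1-\frac a{R(\bar s)}\Bigr)\ge\frac1{(\sqrt a+\sqrt w)^2}=\frac\kappa a.$$
Since $s=(1-\f)R\ge(1-\f)a$, we again obtain (\ref{slope}).

By (\ref{rec}) at $s=0$ we have $\eta_k=1-\f_{k-1}(\mu_k)$, so $\mu_k=\eta_kR_{k-1}(\mu_k)$. Hence $w_k-w_{k-1}=\eta_k(R_{k-1}(\mu_k)-a_{k-1})$, and (\ref{slope}) gives (\ref{low}).
\end{proof}

\begin{lemma}\label{l5}
For $k\ge1$,
$$\bigl(1-\sqrt{1-a_k}\bigr)^2\le\theta_k\le a_k\bigl(\sqrt{a_k}+\sqrt{w_k}\bigr)^2.$$
\end{lemma}

\begin{proof}
Let $z>1$ and $s=s_k(z)<0$. By Lemma~\ref{l3}, $W_k(s)\ge w_k$, that is, $R_k(s)\ge1/z-(1-a_k)$. Therefore
$$\theta_k>-s=(z-1)R_k(s)\ge(z-1)\bigl(1/z-(1-a_k)\bigr).$$
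Taking $z=(1-a_k)^{-1/2}$ gives the lower bound. By concavity, $0=R_k(-\theta_k)\le a_k-\theta_kR_k'(0)$. By (\ref{slope}), $R_k'(0)\ge\kappa_k/a_k$, and the upper bound follows.
\end{proof}

For a given profile put $d_k=m_{k+1}+\dots+m_c$ and
$$D=\min_{0\le k\le c}\Bigl\{d_k+\sum_{i=1}^k\Bigl(\frac{m_i}{d_{i-1}}\Bigr)^2\Bigr\}.$$

\begin{theorem}\label{t3}
For every $c\ge2$, every profile and all $0<\la<\mu$,
\begin{equation}\label{gl}
\gamma\ge\min\Bigl\{\beta,\ \la\bigl(1-\sqrt{1-B(\rho)}\bigr)^2\Bigr\},\qquad1-\rho^*\ge\frac B2.
\end{equation}
For every FSF profile, in addition,
$$1-\rho^*\le20B,\qquad\frac D{43}\le B\le1.1\,D.$$
\end{theorem}

\begin{proof}
{\it The bounds (\ref{gl}).} The first one follows from (\ref{sand}), the inequality $\theta_{c-1}\ge\theta_c$ and Lemma~\ref{l5}, after rescaling time.

In $L_c$ with fixed clocks, extra arrivals can only enlarge the set of busy processors. So for fixed speeds both $B(\rho)$ and the throughput $\la(1-B(\rho))$ are nondecreasing in $\la$. In particular,
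$$\sqrt\la\bigl(1-\sqrt{1-B(\rho)}\bigr)\ge\sqrt\la-\sqrt{\mu(1-B)}.$$
The right side is at least $\sqrt\beta$ when $2\sqrt\rho\ge1+\sqrt{1-B}$. Hence
$$\rho^*\le\tfrac14\bigl(1+\sqrt{1-B}\bigr)^2\le1-B/2.$$

\smallskip
{\it Comparison of $B$ and $D$.} From now on the profile is FSF. Let $\la=\mu=1$. Then $a_k=d_k+w_k$ and $w_k\le w_c=a_c=B$. By (\ref{Delta}), $\Delta_i(0)\le m_i/d_{i-1}\le1$. Since $2(\cosh y-1)\le1.1y^2$ on $[0,1]$, (\ref{up}) gives
$$B\le a_k\le d_k+1.1\sum_{i\le k}(m_i/d_{i-1})^2$$
for every $k$. Thus $B\le1.1D$.

Let $N$ be the stationary number of idle processors in $L_i$. The balance of flows gives $\PP(N=n+1)\le M_i\PP(N=n)$, so every atom of $N$ is at most $\PP(N=0)=a_i$. After adding an independent variable uniform on $[0,1]$, we get a density on $[0,\infty)$ bounded by $a_i$. Hence $\E N+\frac12\ge1/(2a_i)$. For an FSF profile $w_i\ge m_i\E N$, and so
\begin{equation}\label{fsf}
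m_i(1-a_i)\le2Ba_i.
\end{equation}

Let $k$ be the first index with $d_k\le B$, and put $\omega_i=w_i-w_{i-1}$. For $i\le k$ we have $d_{i-1}>B$, $a_i\le a_{i-1}\le2d_{i-1}$ and $\kappa_{i-1}\ge1/4$. By (\ref{low}),
$$\frac{m_i}{d_{i-1}}\le2\eta_i+\frac{\omega_i}{d_{i-1}},\qquad\sum_{i\le k}(2\eta_i)^2\le16B.$$
Also $\omega_i\le\min(m_i,B)$, so (\ref{fsf}) gives
$$\omega_i=\omega_i(1-a_i)+\omega_ia_i\le3Ba_i\le6Bd_{i-1}.$$
Therefore $\sum_{i\le k}(\omega_i/d_{i-1})^2\le6B\sum_{i\le k}\omega_i/B\le6B$. By Minkowski's inequality, $D\le B+(4+\sqrt6)^2B\le43B$.

\smallskip
{\it The upper bound on $1-\rho^*$.} We may assume that $B<1/20$. By (\ref{fsf}), $m_c\le2B^2/(1-B)$. Now take $\la=1$ and $\mu=1+20B<2$. Then $\mu_c\le5B^2\le B/4$ and $a_c=B(\rho)\le B$. From $w_{c-1}\le w_c$ we get
$$w_{c-1}\le21B,\qquad a_{c-1}\le a_c+\mu_c\le5B/4.$$
By Lemma~\ref{l5}, $\theta_{c-1}\le45B^2$, and (\ref{sand}) gives $\gamma\le50B^2$. On the other hand, $\beta=400B^2/(1+\sqrt\mu)^2>66B^2$. Hence $\rho^*>1/\mu>1-20B$.
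\end{proof}

\section{The case $c\to\infty$}

Put
$$\ell=\frac{\ln^2c}c,\qquad x_+=\max(x,0).$$
We keep the normalization $\la=1$ in the proofs. The following lemma says that $c$ processors cannot make the losses small without leaving speed about $\ell$ idle.

\begin{lemma}\label{l6}
If $k\le c$ and $a_k\le\ell\ln^2c$, then $w_k\ge(1-o(1))\ell$, uniformly in $k$ and in the speeds.
\end{lemma}

\begin{proof}
Since $w_k$ is nondecreasing, we may take the first such $k$. We may also assume that $w_k\le\ell$. Then $\kappa_{i-1}\ge(1+1/\ln c)^{-2}$ for $i\le k$, and (\ref{low}) gives
$$\sum_{i\le k}\eta_i^2\le(1+o(1))w_k.$$
In particular $\max_{i\le k}\eta_i\to0$. Since $a_k=\prod_{i\le k}(1-\eta_i)$, it follows that
$$\sum_{i\le k}\eta_i\ge(1-o(1))\ln(1/a_k)\ge(1-o(1))\ln c.$$
By the Cauchy--Schwarz inequality, $\sum_{i\le k}\eta_i^2\ge(1-o(1))\ell$.
\end{proof}

\begin{theorem}\label{t4}
As $c\to\infty$,
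\begin{equation}\label{main}
\sup\rho^*=1-(1+o(1))\frac{\ln^2c}{2c}.
\end{equation}
If $\rho=1-b\ell$ with $b$ fixed, then
\begin{align}
\inf B(\rho)&=\bigl((1-b)_++o(1)\bigr)\,\ell,&&b\ge0,\label{mainB}\\
\inf\frac\gamma\mu&=\Bigl(\min\{b,(1-b)_+\}^2+o(1)\Bigr)\frac{\ell^2}4,&&b>0.\label{maing}
\end{align}
The extrema may be taken over all profiles or over FSF profiles. All three are attained, to the stated accuracy, by the profile with $m_k$ proportional to $c^{-k/c}$.
\end{theorem}

\begin{proof}
Here $\mu=1+(b+o(1))\ell$ and $\beta=(b^2+o(1))\ell^2/4$.

\smallskip
{\it Lower bounds.} Consider any profile. Either $a_c>\ell\ln^2c$, or Lemma~\ref{l6} gives $a_c=w_c+1-\mu\ge(1-b-o(1))\ell$. This proves the lower bound in (\ref{mainB}). By (\ref{gl}), $\gamma\ge\min(\beta,a_c^2/4)$, which proves the lower bound in (\ref{maing}). The case $b=0$ and (\ref{gl}) give $1-\rho^*\ge(1-o(1))\ell/2$.

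\smallskip
{\it The geometric profile.} Put $\delta=(\ln c)/c$, so that $c\delta^2=\ell$, and let $m_k$ be proportional to $e^{-\delta k}$. Then $\mu-M_k=\mu(e^{-\delta k}-1/c)/(1-1/c)$. Hence, uniformly in $k$,
\begin{equation}\label{geo}
\begin{split}
\mu_k&=(1+o(1))\,\delta e^{-\delta k},\\
a_k\ge1-M_k&=(1+o(1))e^{-\delta k}-(b+o(1))\ell.
\end{split}
\end{equation}
In particular $\mu_c=o(\ell^2)$. Put $n=c-1$, and let $j$ be the last index with $e^{-\delta j}\ge\ell\ln c$. Then $j\le n$ and $c-j=o(c)$.

For $k\le j$, (\ref{Delta}) and (\ref{geo}) give $\Delta_k(0)\le(1+o(1))\delta$. So $w_j\le(1+o(1))\ell$ by (\ref{up}). Consequently $a_j=1-M_j+w_j\sim\ell\ln c$, and Lemma~\ref{l6} applies. We obtain
\begin{equation}\label{wj}
w_j\sim\ell,\qquad\kappa_j\to1.
\end{equation}

Fix $\sigma>0$ and put $s=\sigma\ell^2$. We claim that
\begin{equation}\label{Wn}
W_n(s)\sim\ell.
\end{equation}
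Let $v_k=1-\f_k(s)$. Since $W_k\ge0$, we have $s=v_kR_k(s)\ge v_k(v_k+1-\mu)$. Thus $v_k=O(\ell)$ uniformly in $k$.

If $e^{-\delta k}\ge2(b+1)\ell$, then $a_{k-1}\ge e^{-\delta k}/3$ for large $c$, and the first bound in (\ref{Delta}) gives $\Delta_k(s)=O(\delta)$. Otherwise $\mu_k=O(\delta\ell)$, and the second bound in (\ref{Delta}) gives the same. By Lemma~\ref{l3},
$$W_n(s)\le W_j(s)+O\bigl((c-j)\delta^2\bigr)\le w_j+o(\ell).$$
For the opposite inequality put $z=\f_n(s)=1-v_n$. By Lemma~\ref{l3}, (\ref{slope}) and (\ref{wj}),
\begin{align*}
W_n(s)\ge W_j(s_j(z))&=w_j+R_j(s_j(z))-a_j-\frac{v_n}{1-v_n}\\
&\ge w_j+\kappa_jv_n-\frac{v_n}{1-v_n}=w_j-o(\ell).
\end{align*}
This proves (\ref{Wn}).

Put $f_c(\sigma)=R_n(\sigma\ell^2)/\ell$. By (\ref{Wn}) and the definition of $W_n$,
$$f_c(\sigma)=1-b+v_n/\ell+o(1).$$
Also $f_c(\sigma)\,v_n/\ell=\sigma$ and $v_n/\ell=O(1)$. Since $f_c(\sigma)>0$, we conclude that
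\begin{equation}\label{lim}
f_c(\sigma)\to\tfrac12\Bigl(1-b+\sqrt{(1-b)^2+4\sigma}\Bigr),\qquad\sigma>0.
\end{equation}
We have $a_c\le a_n\le\ell f_c(\sigma)$. Letting first $c\to\infty$ and then $\sigma\to0$, we obtain the upper bound in (\ref{mainB}).

\smallskip
{\it The upper bound on $\theta_n$.} Suppose that $\theta_n\ge x\ell^2$ along a subsequence, for some $x>0$. By Lemma~\ref{l1} there is a nonnegative measure $\nu_c$ on $(0,\infty)$ such that
$$f_c(\sigma)=f_c(0)+\ell\sigma+\int(1-e^{-\sigma t})\,\nu_c(dt),\qquad\operatorname{Re}\sigma\ge-x.$$
From $f_c(-x)\ge0$ we get
$$\int(e^{xt}-1)\,\nu_c(dt)\le f_c(0)\le f_c(1)=O(1).$$
In this half-plane $|1-e^{-\sigma t}|\le|\sigma|(e^{xt}-1)/x$, so the functions $f_c$ are locally uniformly bounded. By Montel's theorem a further subsequence converges to a function $f$ analytic in $\operatorname{Re}\sigma>-x$.

By (\ref{lim}) and the identity theorem, $\sigma=f(\sigma)\bigl(f(\sigma)-(1-b)\bigr)$ in the whole half-plane. On $(-x,0)$ the function $f$ is real and nonnegative, so the right side is at least $-(1-b)_+^2/4$ there. Hence $x\le(1-b)_+^2/4$. We have proved that
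$$\theta_{c-1}\le\bigl((1-b)_+^2+o(1)\bigr)\ell^2/4.$$

Together with (\ref{sand}) and $\mu_c=o(\ell^2)$, this gives the upper bound in (\ref{maing}). If $b>1/2$, it also gives $\gamma<\beta$ for large $c$, that is, $\rho^*>1-b\ell$. Letting $b\downarrow1/2$ completes the proof of (\ref{main}).
\end{proof}

{\bf Remark 1.} For the geometric profile $(1-\rho^*)/B\to1/2$. Hence the constant $1/2$ in Theorem~\ref{t3} cannot be increased, even for FSF profiles.

\smallskip
{\bf Remark 2.} Multiplying all intensities by one nonnegative periodic function with mean $1$ is a time change that differs from the identity by a bounded amount. So the results on $\gamma$ and $\rho^*$ hold for such non-stationary systems too. We make no claim about intensities that vary non-proportionally.

\section{Examples}

{\bf Example 1.} The averaged intensities $(\la,\mu_1,\mu_2)$ in the examples of \cite{Z18} are $(1,2,2)$, $(3,2,2)$ and $(8,6,5)$. In the last two, $\rho>4/9$. By Theorem~\ref{t2}, the exact decay parameters of these homogeneous models are $7-4\sqrt3$ and $19-2\sqrt{88}$, and they stay the same for every FSF division of the total speed.

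In the first example $\sqrt\rho=1/2$. We have $q(1/2)=m_1(m_2-1/4)$, and the smaller root of $q$ is at most $1/3$. Hence for $\la=1$, $\mu=4$ and $\mu_1\ge\mu_2$, the equality $\gamma=1$ holds if and only if $\mu_2\ge1$.

\smallskip
{\bf Example 2.} For identical processors
$$D=\min_{0\le j\le c}\Bigl\{\frac jc+\sum_{i=j+1}^c\frac1{i^2}\Bigr\}\asymp c^{-1/2}.$$
Theorem~\ref{t3} gives $1-\rho^*\asymp c^{-1/2}$, in agreement with \cite{GG}.

\smallskip
{\bf Example 3.} Let $\mu_k$ be proportional to $k^{-\alpha}$, with $0<\alpha<1$ fixed. For $k\le c/2$ we have $m_k\asymp k^{-\alpha}c^{\alpha-1}$ and $d_k\asymp1$. For $k>c/2$ we have $m_k\asymp1/c$ and $d_k\asymp(c-k)/c$. Therefore
$$D\asymp c^{-1/2}+c^{2\alpha-2}\sum_{k\le c/2}k^{-2\alpha},$$
and Theorem~\ref{t3} gives
$$1-\rho^*\asymp c^{-\min(1/2,\ 2-2\alpha)}.$$
In this family the square-root law holds exactly when $\alpha\le3/4$.

\end{document}
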